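# When Does Semantic Annihilation Certify a Pattern? Synchronizing Strings and Time-Reversed Impostors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantic annihilator of Chattopadhyay, Wen and Ray erases symbols from a stream so that a given pattern, a probabilistic finite state automaton (PFSA), becomes white noise. We ask which other processes it turns into white noise, and call them impostors. For weak patterns, meaning those close to a memoryless source, the answer is governed by synchronization. If the underlying graph has a synchronizing string, no stationary process is an impostor. If it has none, then, once finitely many past symbols are adjoined to the state, it carries arbitrarily weak patterns that have impostors. These are built by inverting the annihilator exactly in reversed time. On every permutation graph whose symbols do not all act alike, almost every pattern, weak or not, has an explicit PFSA impostor. For weak patterns on the two-state parity graph there is no further impostor.

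## I. Introduction and Motivation

This paper determines when a white output from a semantic annihilator is evidence that a weak pattern is present in the input.

Chattopadhyay, Wen and Ray [1] define an abelian group of PFSA and use the inverse of a pattern $G$ to erase symbols from an observed stream. A stream generated by $G$ becomes independent and uniform. Their Proposition 7 also asserts the converse, on which classification depends. Its proof treats the annihilated stream as a sample of a group sum. However, the state keeps moving while symbols are erased, so the output is in general only a hidden Markov process. The biases of different hidden states can then cancel.

Data smashing [2] adopts the same if-and-only-if principle for a model-free erasure, which we do not analyze. Asoodeh, Huang and Chattopadhyay [3] compute the output of a PFSA under memoryless deletion. Work on normal sequences [4], [5], [6] asks which finite automata send a white input to a white output. These last two lines of work go from a known input to its output. Our question goes the other way:

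*For which graphs is a pattern the only stationary process that its annihilator turns into white noise?*

For weak patterns, with suffix memory allowed, they are exactly the graphs with a synchronizing string (Proposition 5). Patterns without such a string are the ones for which [1] reports the largest advantage of annihilation. Its test model S1 is of this kind, and has a two-state impostor.

Sections II and III set up the problem, and Section IV treats synchronizing graphs. Section V inverts erasures with look-ahead, and Section VI uses this to prove the main result. Section VII gives sharper results for permutation graphs. Sections VIII–X contain examples, interpretation and conclusions.

## II. Preliminary Concepts and Related Work

The alphabet $\Sigma$ has $k\ge2$ symbols. For a finite signed measure $m$ on $\Sigma^\omega$, let $m(x)$ be the mass of the sequences with prefix $x$. Let $m_\sigma$ be the measure $B\mapsto m(\sigma B)$, and let $\sigma m$ be the image of $m$ under prefixing by $\sigma$.

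**Definition 1 (Pattern).** A *graph* $\Gamma=(Q,\Sigma,\delta)$ is a strongly connected finite automaton with a total transition function. We write $qx$ for the state reached from $q$ along $x$. A string $w$ is *synchronizing* if $|Qw|=1$. The graph is *periodic* if its cycle lengths have a common divisor greater than one. A *pattern* on $\Gamma$ is a PFSA $G=(\Gamma,\widetilde\Pi)$ whose symbol probabilities $\widetilde\Pi(q,\sigma)$ are all positive.

**Definition 2 (Annihilator [1]).** Let $\kappa:Q\times\Sigma\to(0,1]$. On reading $\sigma$ in state $q$, *$\kappa$-erasure* keeps $\sigma$ with probability $\kappa(q,\sigma)$, using a fresh coin. It moves to $q\sigma$ in either case. The annihilator of $G$ runs $h$-erasure from each initial state, where
$$h(q,\sigma)=\frac{\widetilde\Pi(q,\sigma)^{-1}}{\sum_\tau\widetilde\Pi(q,\tau)^{-1}}$$
is the morph function of the group inverse $-G$. It reports a match if one of the outputs is white.

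Every positive stochastic matrix $h$ arises from exactly one pattern.

**Definition 3 (Source).** A *source* on $\Gamma$ is a stationary process $(q_n,X_n)_{n\in\mathbb Z}$ with $q_{n+1}=q_nX_n$. Its *symbol law* is the law of $(X_n)$. Its *$\kappa$-output law* is the law of the sequence of kept symbols, conditioned on position $0$ being kept and indexed from there. The source is *whitened* if its $h$-output law is uniform i.i.d.

An output law is stationary, being the law of an induced process. For an ergodic source it gives the almost sure string frequencies in the output. The stationary Markov chain $\mu_G$ of the pattern is whitened, since $\widetilde\Pi(q,\sigma)h(q,\sigma)$ does not depend on $\sigma$.

**Definition 4 (Impostor).** An *impostor* for $G$ is an ergodic whitened source whose symbol law differs from that of $\mu_G$.

The output law of a source is a mixture of those of its ergodic components, and white noise is extreme among stationary laws. Hence any whitened source with a symbol law different from that of $\mu_G$ has an impostor among its components.

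**Lemma 1 (Averaging).** *Let $(\xi_n)_{n\ge0}$ be a finite-valued process in which each $\xi_n$ carries a symbol. Keep position $n$, using a fresh coin, with a positive probability that is a fixed function of $(\xi_n,\dots,\xi_{n+r})$. Suppose every string $w$ almost surely has frequency $\nu(w)$ in the output. Then every weak limit point of the Cesàro averages of the shifted laws of $\xi$ is stationary and has output law $\nu$.*

*Proof.* Let $J_w(\xi)$ be the conditional probability that position $0$ is kept and the output begins with $w$. This function is continuous. Let $S$ be the shift and $K_N$ the number of kept positions below $N$. The sum $\sum_{n<N}\mathbb E J_w(S^n\xi)$ is the expected number of occurrences of $w$ starting among the first $K_N$ outputs. It therefore equals $\nu(w)\mathbb EK_N+o(N)$. Divide by $N$ and pass to the limit. ∎

**Remark 1.** An impostor is accepted by the annihilator component started at $q_0$. Conversely, suppose a stationary stream almost surely has white output from some initial state, which may depend on the stream. Lemma 1 then gives a whitened source with that symbol law.

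**Definition 5 (Weak Pattern).** Fix a positive probability vector $p$ on $\Sigma$. Let $P$ be the corresponding i.i.d. law, $p(x)$ the probability of a string $x$, and $h_\sigma=p_\sigma^{-1}/\sum_\tau p_\tau^{-1}$. A pattern is *$\varepsilon$-weak* if
$$|h(q,\sigma)/h_\sigma-1|\le\varepsilon\quad\text{for all }q,\sigma .$$
We always assume $0<\varepsilon<1/3$ and $(1+\varepsilon)h_\sigma\le1$ for all $\sigma$.

Weak patterns thus form a neighborhood of the memoryless pattern $p$.

The next notions are standard in road coloring [7], [8].

**Definition 6 (Minimal Rank).** Let $d=\min_w|Qw|$. A string with $|Qw|=d$ has *minimal rank*. For such a string, $Qw$ is a *minimal image*, and the $d$ sets $w^{-1}s=\{q:qw=s\}$, $s\in Qw$, are *classes*.

Every string is injective on every minimal image. So a string of minimal rank maps each minimal image bijectively onto its own image, and
$$|I\cap C|=1\quad\text{for every minimal image }I\text{ and every class }C.\tag{1}$$
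Also, $I\sigma$ is a minimal image and $\sigma^{-1}C$ is a class. Extending a string of minimal rank on the right preserves its classes. Extending it on the left preserves its image.

**Definition 7 (Suffix Extension).** The graph $\Gamma_L$ has states $(q,u)$ with $u\in\Sigma^L$ and $q\in Qu$. It updates $q$ as $\Gamma$ does and stores the last $L$ symbols in $u$.

This is the recurrent part of the synchronous composition of $\Gamma$ with a suffix automaton. It is strongly connected. A string of length at least $L$ has images of the same size in $\Gamma_L$ and $\Gamma$, so both graphs have the same $d$.

## III. Reduction to Light Erasure

The annihilator of a weak pattern erases many symbols, but most of this erasure is memoryless and can be removed from the problem.

**Lemma 2 (Injectivity from a Known State).** *If $\kappa>1/2$, the map $T_q$ induced by $\kappa$-erasure from state $q$ is injective on finite signed measures on $\Sigma^\omega$.*

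*Proof.* Put $n_\sigma=T_{q\sigma}m_\sigma$. Then
$$T_qm=\sum_\sigma\kappa(q,\sigma)\,\sigma n_\sigma+\sum_\sigma(1-\kappa(q,\sigma))\,n_\sigma .$$
The terms of the first sum have disjoint supports. If $T_qm=0$, total variation norms give
$$\sum_\sigma\kappa(q,\sigma)\|n_\sigma\|\le\sum_\sigma(1-\kappa(q,\sigma))\|n_\sigma\| .$$
So every $n_\sigma$ vanishes. Erasure preserves total mass, so iteration gives $m(x)=0$ for every $x$. ∎

**Proposition 1 (Reduction).** *For an $\varepsilon$-weak pattern put*
$$\kappa(q,\sigma)=\frac{h(q,\sigma)}{(1+\varepsilon)h_\sigma}\in\Big[\frac{1-\varepsilon}{1+\varepsilon},\,1\Big].\tag{2}$$
*A source is whitened if and only if its $\kappa$-output law is $P$.*

*Proof.* The $h$-erasure is $\kappa$-erasure followed by the memoryless erasure $T$ that keeps $\sigma$ with probability $g_\sigma=(1+\varepsilon)h_\sigma$. The map $T$ is the $j$th power of the erasure with keep probabilities $g_\sigma^{1/j}$. Taking $j$ large, Lemma 2 shows that $T$ is injective. Also $TP$ is white, since $p_\sigma g_\sigma$ is constant.

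Let $\lambda$ and $\nu$ be the one-sided $\kappa$- and $h$-output laws. Then $\nu_\sigma=c\,g_\sigma T\lambda_\sigma$ for a normalizing constant $c$. Thus $\nu$ is white exactly when each $\lambda_\sigma$ is a multiple of $P$ with coefficient proportional to $1/g_\sigma$. This says $\lambda=P$. ∎

Note that $\kappa>1/2$ in (2), and that $\widetilde\Pi(q,\sigma)$ is proportional to $p_\sigma/\kappa(q,\sigma)$ in each row.

**Notation 1.** Given a source, let $Y^n$ be the $\kappa$-output from positions $n,n+1,\dots$. Define three unnormalized measures:

- $F_q$ is the law of $Y^0$ on the event $\{q_0=q\}$;
- $F_{q,\sigma}$ is the law of $Y^1$ on $\{q_0=q,\ X_0=\sigma\}$;
- $E_q$ is the law of $Y^0$ on $\{q_0=q,\ \text{position }0\text{ is kept}\}$.

Conditioning on position $0$, and using stationarity for the last equality, gives
$$(E_q)_\sigma=\kappa(q,\sigma)F_{q,\sigma},\qquad F_q=E_q+\sum_\sigma(1-\kappa(q,\sigma))F_{q,\sigma}=\sum_{(s,\sigma):\,s\sigma=q}F_{s,\sigma}.\tag{3}$$

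**Lemma 3 (Rigidity).** *Suppose $\kappa>1/2$ and every $E_q$ is a multiple of $P$. Then the source is the stationary Markov chain with symbol probabilities proportional to $p_\sigma/\kappa(q,\sigma)$.*

*Proof.* By (3), every $F_q$ is a multiple of $P$. The stated chain, started at $q$, also has output $P$. By Lemma 2, it is the conditional law of the source given $q_0=q$. ∎

## IV. Annihilation on Synchronizing Graphs

**Proposition 2 (Absence of Impostors).** *Let $w_0$ be a nonempty synchronizing string of $\Gamma$, and suppose*
$$\Big(\frac{1+3\varepsilon}{1-\varepsilon}\Big)^{|w_0|}<1+p(w_0).$$
*Then, for every $\varepsilon$-weak pattern $G$ on $\Gamma$, the only whitened source is $\mu_G$.*

*Proof.* Take $\kappa$ from (2), and let $\mathbf 1_s$ be the unit row vector at $s$. Define matrices with row sums one by
$$M_\sigma(s,\cdot)=\mathbf 1_s+\frac{\mathbf 1_{s\sigma}-\mathbf 1_s}{\kappa(s,\sigma)},\qquad M_{\sigma_1\cdots\sigma_n}=M_{\sigma_1}\cdots M_{\sigma_n}.$$
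Eliminating $F_q$ and $F_{q,\sigma}$ from (3) gives $E_q=\sum_{s,\sigma}(E_s)_\sigma M_\sigma(s,q)$.

For a whitened source, $\sum_qE_q=cP$ by Proposition 1. Thus $E_q=c\,e_qP$, where $e(y)=(e_q(y))_q$ is a probability vector. The preceding identity becomes $e(y)=\sum_\sigma p_\sigma e(\sigma y)M_\sigma$. Iterating,
$$e(y)=\sum_{|w|=n}p(w)\,e(wy)M_w\quad\text{for }P\text{-almost every }y.\tag{4}$$

Let $\|\cdot\|_0$ be the $\ell^1$ operator norm on row vectors of sum zero, a subspace that each $M_\sigma$ preserves. The sequence $a_n=\sum_{|w|=n}p(w)\|M_w\|_0$ is submultiplicative.

In $\ell^1$ operator norm, $M_\sigma$ is within $\gamma=4\varepsilon/(1-\varepsilon)$ of the 0–1 matrix of $s\mapsto s\sigma$. Hence $M_w$ is within $(1+\gamma)^{|w|}-1$ of the 0–1 matrix of $w$. The latter has $\|\cdot\|_0\le1$, and $\|\cdot\|_0=0$ when $w=w_0$. Therefore
$$a_{|w_0|}\le(1+\gamma)^{|w_0|}-p(w_0)<1,$$
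and $a_n\to0$. By (4), $\|e(y)-e(y')\|_1\le2a_n$ for almost all $y,y'$. So $e$ is constant, and Lemma 3 applies. ∎

## V. Inversion of Erasure with Look-Ahead

Read in reversed time, an annihilator bases its decisions on symbols that have not yet been read. We show that a light erasure of this kind still has an input whose output is exactly i.i.d.

Let the symbols act on a finite set $Z$ by $z\mapsto z\cdot\sigma$. For $z\in Z$, let $\eta_z:\Sigma^\omega\to[0,2\varepsilon]$ depend only on the first $r+1$ symbols. Given $z_0$ and an input $y=y_0y_1\cdots$, put $y^i=y_iy_{i+1}\cdots$ and $z_{i+1}=z_i\cdot y_i$. Erase $y_i$ with probability $\eta_{z_i}(y^i)$, using a fresh coin.

**Proposition 3 (Exact Inversion).** *If $\varepsilon$ is small enough in terms of $r$, there is a fully supported probability measure $m$ on $\Sigma^\omega$ whose output has law $P$. For all $y$, $n\ge0$ and $j\ge1$, it satisfies*
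$$\log\frac{m(y_0\cdots y_{n+j-1})}{m(y_0\cdots y_{n-1})\,p(y_n\cdots y_{n+j-1})}=\sum_{i=n}^{n+j-1}\Big[\eta_{z_i}(y^i)-\sum_\sigma p_\sigma\eta_{z_i}(\sigma y^i)\Big]+O(\varepsilon+j\varepsilon^2).\tag{5}$$
*The implied constant depends only on $r$.*

*Proof.* **(1) Operators on densities.** Give $\Sigma^\omega$ the metric $2^{-i}$, where $i\ge0$ is the first index of disagreement. We use Lipschitz densities relative to $P$, with norm $\|f\|=\sup|f|+\operatorname{Lip}f$. For a function, write $f_\sigma(y)=f(\sigma y)$. As in the usual theory of transfer operators, the source of contraction is
$$\operatorname{Lip}f_\sigma\le\tfrac12\operatorname{Lip}f .$$
Dropping the first symbol acts on densities by $Df=\sum_\sigma p_\sigma f_\sigma$, and $\|D\|\le1$.

Consider families $B=(B_z)_{z\in Z}$ of bounded operators, multiplied componentwise, with norm $\max_z\|B_z\|$. Define $B^{\uparrow}$ by
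$$(B^{\uparrow}_zf)_\sigma=B_{z\cdot\sigma}f_\sigma .$$
The map $B\mapsto B^\uparrow$ is a unital algebra homomorphism, and $\|B^\uparrow\|\le3\|B\|$. Its $j$th iterate $B^{\uparrow j}$ acts separately on each cylinder of length $j$. So $B^{\uparrow(r+1)}$ commutes with the family $\Delta$ of multiplications by $\eta_z$. Also $\|\Delta\|=O(\varepsilon)$.

Let $T_N$ be the family that erases only among the first $N$ positions, with $T_N=1$ for $N\le0$. Splitting according to whether position $0$ is erased gives, for $N\ge1$,
$$T_N=T_{N-1}^\uparrow(1-\Delta)+DT_{N-1}^\uparrow\Delta .\tag{6}$$

**(2) Factorization.** Set $R_N=1$ for $N\le0$. For $N\ge1$, define recursively
$$W_N=R_{N-1}^{\uparrow}R_{N-2}^{\uparrow2}\cdots R_{N-r}^{\uparrow r},\qquad R_N=1+(D-1)W_N\Delta W_N^{-1}.$$
Suppose $\|R_j-1\|\le4\|\Delta\|$ for $j<N$. Then $W_N=1+O(\varepsilon)$. For small $\varepsilon$ it is invertible, with $\|W_N\|\|W_N^{-1}\|\le2$, and so $\|R_N-1\|\le4\|\Delta\|$. The recursion is therefore well defined. Uniformly in $N\ge1$,
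$$R_N^{-1}=1+(1-D)\Delta+O(\varepsilon^2).\tag{7}$$

We claim that
$$T_N=R_NT_{N-1}^\uparrow .\tag{8}$$
This is trivial for $N\le0$. If it holds below $N$, then $T_{N-1}^\uparrow=W_NT_{N-1-r}^{\uparrow(r+1)}$, and the last factor commutes with $\Delta$. Hence $T_{N-1}^\uparrow\Delta=W_N\Delta W_N^{-1}T_{N-1}^\uparrow$, and (6) gives (8). In particular, every $T_N$ is invertible. Both $T_N$ and its inverse preserve $P$-integrals.

**(3) Positivity.** Let $f=T_{N,z_0}^{-1}1$ and $m^N=fP$, a signed measure of mass one. Along a fixed sequence $y$, define
$$g_0=1,\qquad g_{i+1}=\big(R_{N-i,z_i}^{-1}g_i\big)_{y_i},\qquad c_i=\int g_i\,dP .$$
By (8) and induction, $f(y_0\cdots y_{i-1}\,\cdot\,)=T_{N-i,z_i}^{-1}g_i$. Consequently
$$m^N(y_0\cdots y_{i-1})=p(y_0\cdots y_{i-1})\,c_i .$$

Choose $K=K(r)$ with $\|R_j^{-1}-1\|\le K\varepsilon$ for all $j$, and assume $K\varepsilon\le1/24$. We show by induction that
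$$c_i>0,\qquad\operatorname{Lip}(g_i/c_i)\le4K\varepsilon .\tag{9}$$
Under (9), the function $g_i/c_i$ is uniformly within $4K\varepsilon$ of $1$ and has norm at most $2$. Applying $R_{N-i,z_i}^{-1}$ changes it by at most $2K\varepsilon$ in norm. Fixing the first symbol then halves the Lipschitz bound. So $g_{i+1}/c_i$ is uniformly within $6K\varepsilon$ of $1$ and has Lipschitz constant at most $3K\varepsilon$. Thus $c_{i+1}/c_i\ge3/4$, and (9) holds for $i+1$. Hence $m^N$ is a probability measure.

**(4) Expansion and limit.** For $i<N$, equations (7) and (9) give
$$g_{i+1}(y^{i+1})=g_i(y^i)\big[1+(\eta_{z_i}-D\eta_{z_i})(y^i)+O(\varepsilon^2)\big].$$
Also $g_i(y^i)=c_i(1+O(\varepsilon))$. Telescoping proves (5) for $m^N$ whenever $n+j\le N$.

Let $m$ be a weak limit point of $m^N$. It inherits (5) and so has full support. The conditional probability that the output begins with a given string is continuous in the input. It is also the uniform limit of the corresponding probabilities for the truncated erasures. The $N$th truncated erasure sends $m^N$ to $P$, so the full erasure sends $m$ to $P$. ∎

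## VI. Time-Reversed Impostors

### A. Construction of the Impostor

**Definition 8 (Resolved Direction).** A *direction* is a function $b:Q\times\Sigma\to\mathbb R$ with $\sum_\sigma h_\sigma b(q,\sigma)=0$ for all $q$. For small $\varepsilon$ it defines the pattern $G_\varepsilon$ with
$$h(q,\sigma)=h_\sigma(1-\varepsilon b(q,\sigma)).$$
The direction is *$r$-resolved* if $b(\cdot,\sigma)$ is constant on $Qu$ for every $\sigma$ and every $u\in\Sigma^r$ that does not have minimal rank.

The $r$-resolved directions form a linear space. If all strings of length $r$ have minimal rank, every direction is $r$-resolved.

**Definition 9 (Cycle Sums).** A *test string* is a nonempty string $x=x_0\cdots x_{N-1}$ of minimal rank that acts as the identity on $I=Qx$. For $s\in I$ and $0\le n<N$, put $s_n=sx_0\cdots x_{n-1}$. Let $s_n^\sigma$ be the unique state of $Ix_0\cdots x_{n-1}$ that the string $\sigma x_n\cdots x_{N-1}x$ sends to $s$. Define
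$$A_s=\sum_{n<N}\Big[b(s_n,x_n)-\sum_\sigma p_\sigma b(s_n,\sigma)\Big],\qquad A_s^*=\sum_{n<N}\Big[b(s_n,x_n)-\sum_\sigma p_\sigma b(s_n^\sigma,\sigma)\Big].$$

Both sums involve inserting a symbol $\sigma$ at position $n$. The first keeps the past of the path fixed, and the second keeps its eventual future fixed.

**Proposition 4 (Cycle Test).** *Let $b$ be $r$-resolved. Suppose that, for some test string, the multisets $\{A_s\}_{s\in I}$ and $\{A_s^*\}_{s\in I}$ differ. Then $G_\varepsilon$ has an impostor for every sufficiently small $\varepsilon>0$.*

*Proof.* Rescale so that $|b|\le1$. In (2) we then have
$$1-\kappa=\frac{\varepsilon(1+b)}{1+\varepsilon}\in[0,2\varepsilon].$$

**(1) A whitened source.** Let $Z$ be the set of classes, with $C\cdot\sigma=\sigma^{-1}C$. Put $u=y_r\cdots y_1$ and define
$$\eta_C(\sigma y_1y_2\cdots)=1-\kappa(q,\sigma).$$
Here $q$ is the point of $Qu\cap\sigma^{-1}C$ if $u$ has minimal rank, and is any point of $Qu$ otherwise. Since $b$ is $r$-resolved, the choice does not matter. In both cases we may take $q$ to be the point of $J\cap\sigma^{-1}C$, for any minimal image $J\subseteq Qu$.

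Apply Proposition 3, and then Lemma 1 to $(z_i,y_i)$. Extend the resulting stationary process to all integer times, and reverse time. This gives a stationary process $(C_n,X_n)$ with $C_n=X_n^{-1}C_{n+1}$. Its output law is $P$ when $X_n$ is erased with probability $\eta_{C_{n+1}}(X_nX_{n-1}\cdots)$.

By (5) with $j=1$, each successive symbol read backward has conditional probabilities bounded below. So a string of minimal rank almost surely occurs before any given time. Therefore
$$I_n=\bigcap_{j\ge1}QX_{n-j}\cdots X_{n-1}$$
is a minimal image, and $I_{n+1}=I_nX_n$. Let $q_n$ be the point of $I_n\cap C_n$ given by (1). Then $q_nX_n=q_{n+1}$, and the erasure probability at position $n$ is $1-\kappa(q_n,X_n)$. By Proposition 1, $(q_n,X_n)$ is a whitened source. Call it $\mu_\varepsilon$.

**(2) Probabilities of $x^\ell$.** Condition on $C_{\ell N}=C$, and let $I\cap C=\{s\}$. Apply (5) to an occurrence of $x^\ell$ at positions $0,\dots,\ell N-1$, continued periodically into the past. The estimate is uniform in the starting position, so it survives the averaging in Lemma 1.

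In every copy of $x$ except the last, the class at offset $n$ is $(x_n\cdots x_{N-1}x)^{-1}s$. The states entering (5) are therefore $s_n$ and $s_n^\sigma$. Since $1-\kappa=\varepsilon(1+b)+O(\varepsilon^2)$, we obtain
$$\frac{\mu_\varepsilon(x^\ell)}{p(x^\ell)}=\sum_{s\in I}\mu_\varepsilon(s\in C_0)\,\exp\big(\varepsilon\ell A_s^*+O(\varepsilon+\ell\varepsilon^2)\big).\tag{10}$$
Implied constants may now depend on $x$.

For the pattern itself,
$$\log\frac{\widetilde\Pi(q,\sigma)}{p_\sigma}=\varepsilon\Big[b(q,\sigma)-\sum_\tau p_\tau b(q,\tau)\Big]+O(\varepsilon^2).$$
Hence
$$\frac{\mu_{G_\varepsilon}(x^\ell)}{p(x^\ell)}=\sum_{s\in I}\mu_{G_\varepsilon}(q_0x=s)\,\exp\big(\varepsilon\ell A_s+O(\varepsilon+\ell\varepsilon^2)\big).\tag{11}$$

**(3) The weights tend to $1/d$.** The chain $C\mapsto\sigma^{-1}C$, with $\sigma$ drawn from $p$, is irreducible. Indeed, if $w^{-1}s$ is a class and $sv\in C$, then $(wv)^{-1}C=w^{-1}s$. By (5), the law of $C_0$ tends to the stationary law of this chain as $\varepsilon\to0$.

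The chain preserves the set of mixtures of uniform laws on the $d$ classes of a string of minimal rank. Its stationary law is therefore such a mixture, and gives $\{s\in C\}$ probability $1/d$.

Likewise, the stationary law of $q\mapsto q\sigma$ is a mixture of uniform laws on minimal images. The string $x$ maps it to the uniform law on $I$.

**(4) Conclusion.** Take $\ell=\lfloor t/\varepsilon\rfloor$ and let $\varepsilon\to0$. Then (10) and (11) tend to
$$\frac1d\sum_se^{tA_s^*}\qquad\text{and}\qquad\frac1d\sum_se^{tA_s}.$$
These differ for some $t>0$, because the multisets differ. So the two symbol laws differ for all small $\varepsilon$, and some ergodic component of $\mu_\varepsilon$ is an impostor. ∎

### B. The Synchronization Dichotomy

We use the theorem of Lyndon and Schützenberger [9]: if nonempty strings satisfy $u^iv^j=z^l$ with $i,j,l\ge2$, then $u,v,z$ are powers of a common string.

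**Proposition 5 (Main Result).** *Let $\Gamma$ be a graph and $p$ a positive probability vector, assumed nonuniform if $\Gamma$ is periodic. Then $\Gamma$ has a synchronizing string if and only if, for every $L$, there is an $\varepsilon>0$ such that no $\varepsilon$-weak pattern on $\Gamma_L$ has an impostor.*

*Moreover, suppose $\Gamma$ has no synchronizing string and $L$ is large enough. Then, for every $b$ outside finitely many proper subspaces of the space of $L$-resolved directions on $\Gamma_L$, the pattern $G_\varepsilon$ has an impostor for all sufficiently small $\varepsilon>0$.*

*Proof.* **(Left to Right.)** Every $\Gamma_L$ has a synchronizing string, so Proposition 2 applies.

**(Right to Left.)** Suppose $d\ge2$. It suffices to prove the second assertion. For a fixed test string, the directions whose two multisets agree form a union of at most $d!$ linear subspaces. By Proposition 4, we need only find one test string and one $L$-resolved direction for which the multisets differ.

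There are two cases.

- *Case 1.* There are $q,\sigma,\tau$ and a string $w$ of minimal rank with $q\sigma w\ne q\tau w$.
- *Case 2.* There are none. Call two states equivalent if every string of minimal rank merges them. This is the stability congruence of [10]. All symbols act alike on its equivalence classes, and there are at least two of these. By strong connectivity they are permuted cyclically. So $\Gamma$ is periodic and $p$ is nonuniform. Take any $w$ of minimal rank. Since $q\mapsto qw$ is not constant, some edge satisfies $q\sigma w\ne qw$.

In either case, choose $w'$ of minimal rank with $q\in I:=Qw'$. Choose distinct symbols $\alpha,\beta$, and put
$$x=(w\alpha w')^{d!}(w\beta w')^{d!}.$$
Both bracketed strings permute $I$. So $x$ is a test string with image $I$ and the same classes as $w$. The bracketed strings are distinct and have equal length, so by [9] $x$ is not a proper power. Its cyclic shifts are therefore distinct.

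Let $L\ge|x|$, choose $j$ with $j|x|\ge L$, and let $u$ be the last $L$ symbols of $x^j$. Then $x^j$ is a test string for $\Gamma_L$. We identify its image $I\times\{u\}$ with $I$.

Let $b$ vanish except at the state $(q,u)$, where it takes values $b_\rho$, $\rho\in\Sigma$, with $\sum_\rho h_\rho b_\rho=0$. This direction is $L$-resolved because $u$ has minimal rank. Along the cycle, the stored suffix equals $u$ only at multiples of $|x|$. As vectors indexed by $I$, the cycle sums are therefore
$$A=j\Big(b_{x_0}-\sum_\rho p_\rho b_\rho\Big)\mathbf 1_q,\qquad A^*=j\Big(b_{x_0}\mathbf 1_q-\sum_\rho p_\rho b_\rho\mathbf 1_{q\rho x}\Big).$$
The vector $A$ has at most one nonzero entry. We choose $b$ so that $A^*$ has at least two.

In Case 1, take $b_\sigma=h_\tau$, $b_\tau=-h_\sigma$, and all other values zero. Neither $p_\sigma b_\sigma$ nor $p_\tau b_\tau$ belongs to $\{0,b_\sigma,b_\tau\}$. So $A^*$ is nonzero at the distinct states $q\sigma x$ and $q\tau x$.

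In Case 2, all the states $q\rho x$ coincide and differ from $q$. Since $p$ is nonuniform, it is not proportional to $(h_\rho)$. We can thus choose $b$ with both $b_{x_0}\ne0$ and $\sum_\rho p_\rho b_\rho\ne0$. ∎

## VII. Explicit Impostors on Permutation Graphs

In a *permutation graph* every symbol permutes $Q$, so each state has exactly one entering edge with each label. No look-ahead is then needed, and the pattern need not be weak.

**Definition 10 (Mirror Pattern).** Let $G$ be a pattern on a permutation graph. Consider the stationary chain that, run backward from a state, chooses the entering edge $(q,\sigma)$ with probability proportional to $1/h(q,\sigma)$. Run forward, it is a Markov chain with positive symbol probabilities on the same graph. This pattern is the *mirror* $G^*$.

The closest earlier result to the next one is that of Carton and Vandehey [6]. They show that selection by a group automaton preserves normality even when the selection depends on the state reached after the symbol is read.

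**Proposition 6 (Mirror Impostor).** *The annihilator of $G$ whitens $\mu_{G^*}$. If two symbols act differently on $Q$, then $\mu_{G^*}$ is an impostor for Lebesgue-almost every pattern $G$ on the graph.*

*Proof.* At each backward step, the probability that $\sigma$ is chosen and kept does not depend on $\sigma$. The output read backward is therefore white, and so is the output read forward.

A path is determined by its initial state and its symbols. So each of the two chains has the same entropy rate as its symbol law. Both rates are real-analytic functions on the connected set of patterns. It suffices to show that they differ somewhere.

Take $p$ uniform and choose $q\sigma\ne q\tau$. Let $b$ equal $1$ at $(q,\sigma)$, $-1$ at $(q,\tau)$, and $0$ elsewhere. Let $\bar b(s)$ be the average of $b$ over the edges entering $s$, so that $\bar b\not\equiv0$.

The forward probabilities of $G_\varepsilon$ are $(1+\varepsilon b+O(\varepsilon^2))/k$. The backward probabilities of $G_\varepsilon^*$ at $s$ are $(1+\varepsilon(b-\bar b(s))+O(\varepsilon^2))/k$. Both stationary laws are uniform up to $O(\varepsilon)$. Expanding the entropy rates gives
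$$\operatorname{Ent}(G_\varepsilon^*)-\operatorname{Ent}(G_\varepsilon)=\frac{\varepsilon^2}{2|Q|}\sum_s\bar b(s)^2+O(\varepsilon^3),$$
which is positive for small $\varepsilon$. ∎

The *parity graph* has $Q=\{1,2\}$ and $\Sigma=\{0,1\}$. The symbol $0$ fixes both states and the symbol $1$ swaps them. Here we can list all whitened sources. The proof adapts the generating functions used in trace reconstruction [11], [12].

**Proposition 7 (No Other Impostors).** *For an $\varepsilon$-weak pattern on the parity graph, the whitened sources are exactly the mixtures of $\mu_G$ and $\mu_{G^*}$.*

*Proof.* It suffices to consider an ergodic whitened source. Work with $\kappa$-erasure from (2), and put
$$\kappa_q=\kappa(q,1),\qquad\chi=1-\kappa_1^{-1}-\kappa_2^{-1},\qquad g(1)=\kappa_1^{-1},\qquad g(2)=-\kappa_2^{-1}.$$
Give a kept symbol $\sigma$ the weight $\theta\chi^\sigma$, and an erased symbol the weight $1$. The mean weight of the edge $(q,\sigma)$ is
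$$\omega_\theta(q,\sigma)=1-\kappa(q,\sigma)+\kappa(q,\sigma)\theta\chi^\sigma .$$
Substitution shows that $\omega_1(q,\sigma)=g(q\sigma)/g(q)$. Since $|\omega_0|<1/2<|\omega_1|$, we can write $\omega_\theta=\omega_1\,(1-(1-\theta)a)$, where $a=1-\omega_0/\omega_1$ takes values in $(0,2)$.

Fix nonempty strings $y,y'$. Let $\Phi$ be the indicator that position $-1$ is kept and the output up to it ends with $y$. Let $\Psi_n$ be the indicator that position $n$ is kept and the output from it begins with $y'$. Multiply $\Phi\Psi_n$ by the weights of positions $0,\dots,n-1$, sum over $n$, and take expectations. The output law is $P$, so for small $|\theta|$,
$$\sum_{n\ge0}\mathbb E\Big[\frac{\Phi}{g(q_0)}\prod_{i=0}^{n-1}\big(1-(1-\theta)a(q_i,X_i)\big)\,g(q_n)\Psi_n\Big]=\frac{c\,p(y)p(y')}{1-\theta(p_0+p_1\chi)},\tag{12}$$
where $c$ is the probability that a position is kept. The series converges locally uniformly on a complex neighborhood of $[0,1)$. Since $p_0+p_1\chi<1$, equation (12) holds throughout $[0,1)$, and its right side stays bounded as $\theta\uparrow1$.

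Multiply (12) by $1-\theta$ and let $\theta\uparrow1$. By the ergodic theorem, the product is almost surely $(1+o(1))e^{-(1-\theta)n\mathbb Ea}$, uniformly while $(1-\theta)n$ stays bounded. For $\theta\ge1/2$ it lies between $0$ and $e^{-(1-\theta)n\min a}$. The Abel means of $g(q_n)\Psi_n$ converge almost surely to its expectation. Dominated convergence gives
$$\mathbb E\big[\Phi/g(q_0)\big]\;\mathbb E\big[g(q_0)\Psi_0\big]=0 .$$

This holds for all $y,y'$, so one of the two factors vanishes identically. If it is the second, then $E_1/\kappa_1=E_2/\kappa_2$. Since $E_1+E_2=cP$, Lemma 3 identifies the source as $\mu_G$. If it is the first, the measures $E_1,E_2$ of the time-reversed source are proportional. Apply Lemma 3 to that source, with keep function $\widetilde\kappa(q\sigma,\sigma)=\kappa(q,\sigma)$. It identifies the original source as $\mu_{G^*}$. ∎

## VIII. Verification on Examples

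**Example 1 (The Model S1).** The test model S1 of [1] lives on the parity graph. With columns indexed by the symbols $0,1$,
$$\widetilde\Pi=\begin{pmatrix}0.2&0.8\\0.7&0.3\end{pmatrix},\qquad h=\begin{pmatrix}0.8&0.2\\0.3&0.7\end{pmatrix},\qquad\widetilde\Pi^*=\begin{pmatrix}7/15&8/15\\2/5&3/5\end{pmatrix}.$$
A two-state chain is reversible, so $\widetilde\Pi^*$ also lists the backward probabilities of the mirror. Whiteness reduces to the two identities
$$\tfrac7{15}(0.8)=\tfrac8{15}(0.7),\qquad\tfrac25(0.3)=\tfrac35(0.2).$$
The frequency of the symbol $0$ is $31/55\approx0.56$ under S1 and $37/85\approx0.44$ under its mirror. Counting zeros separates the two streams, but the annihilator accepts both. This contradicts the converse in [1, Proposition 7] within that paper's own model class.

**Example 2 (Weakness Is Needed).** Let $G$ be the binary Markov pattern that repeats the previous symbol with probability $1/4$. Every symbol is synchronizing. Its annihilator is equivalent to erasing the first symbol of each run with probability $2/3$, and then keeping each remaining symbol with probability $3/4$.

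Feed it a stream of independent even run lengths with generating function $3z^2/(4-z^2)$. After the first stage, the run lengths have generating function
$$\frac{3z^2}{4-z^2}\cdot\frac{2+z}{3z}=\frac z{2-z}.$$
These are the runs of white noise, which the second stage preserves. So a strong pattern can have an impostor even on a synchronizing graph.

## IX. Intuitive Interpretation

The matrices of Section IV track the hidden state from the erased stream without bias:
$$\kappa(s,\sigma)M_\sigma(s,\cdot)+(1-\kappa(s,\sigma))\mathbf 1_s=\mathbf 1_{s\sigma}.$$
For a weak pattern, a synchronizing string makes this tracker forget its initial value. A white output then forces a white output from each state separately, which determines the source.

Without a synchronizing string, $d$ parallel paths remain compatible with the symbols forever. One of them can be singled out by its past or by its future. The pattern cancels the annihilator's bias using the first choice, and the impostor cancels it using the second. White noise is invariant under time reversal, so the output does not reveal which choice was made.

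## X. Summary, Conclusions & Future Work

For weak patterns, a synchronizing string guarantees that a white output identifies the pattern among all stationary processes. Every graph without one carries, after a suffix extension, arbitrarily weak patterns for which this fails. On permutation graphs whose symbols do not all act alike, the failure is generic at every strength, and the impostor is an explicit PFSA.

We have not determined when the suffix extension can be omitted, although Proposition 4 gives a sufficient test on any fixed graph. Periodic graphs with uniform $p$ are not covered by Proposition 5. We also do not know when the impostors of Section VI can be taken to be finite-state, or exactly which strong patterns have impostors.
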